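# Gaussian Approximation of the k-th Largest Coordinate and of Sparse Activation Patterns at Rate k/√n

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning procedures use a high-dimensional sum only through its $k$-th largest coordinate, or through the set of coordinates that exceed given thresholds. For $k=1$, the optimal rate of Gaussian approximation was recently determined. For growing $k$, both the rate and the range of validity have remained open. We show that, for $n$ bounded independent summands in dimension $d$ with $\log d=n^{o(1)}$, the worst-case error over all correlation structures is $\min\{1,k/\sqrt n\}$, up to a factor $n^{o(1)}$. The upper bound holds in total variation for the entire set of exceedances, truncated at size $k$. The extra factor is polylogarithmic when the covariance is well conditioned, and also when $k=d$. The last case gives an invariance principle for arbitrary functions of halfspaces that is optimal up to logarithms. The proof shows that near ties of high order are exponentially rare, so that a few adaptive measurements determine the exceedances. A martingale inequality then controls the skewness that such measurements can detect.

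## 1 Introduction

High-dimensional central limit theorems are used in model comparison, in multiple testing, and in transferring results on threshold networks from Gaussian to discrete inputs. Most concern the maximum of a sum, or equivalently an intersection of halfspaces (Harsha et al., 2012; Chernozhukov et al., 2013). For unrestricted covariance, the rate was improved from $n^{-1/4}$ (Chernozhukov et al., 2022) to $n^{-1/3}$ (Gao and Zhang, 2026) and then to $n^{-1/2}$ (Lopes and Masini, 2026; Chernozhukov et al., 2026), up to logarithms.

The $k$-th largest coordinate is less well understood. It is the cutoff of a top-$k$ rule, and it calibrates tests that tolerate $k-1$ false discoveries. Its sublevel sets are nonconvex unions of up to about $d^{k-1}$ orthants. Kozbur (2021) proved an anti-concentration inequality for it. Ding et al. (2025) obtained Gaussian approximation at rate $n^{-1/4}$, multiplied by powers of $k$ and by logarithms.

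Arbitrary functions of $d$ halfspaces pose a similar difficulty. If the unit weight vectors have entries at most $\tau$ in absolute value, the invariance principle of Gopalan et al. (2010) has error $d^{O(1)}\tau^{1/4}$. The Wasserstein coupling of Zhai (2018) moves a typical coordinate by about $\sqrt d\,\tau$, so counting sign changes under it gives $d^{3/2}\tau$ at best. To our knowledge, the correct exponents were unknown in both problems.

## 2 Problem Formulation

Let $X_1,\dots,X_n\in\mathbb R^d$ be independent and centered, with $\|X_i\|_\infty\le\tau\le1$. Let $S=\sum_iX_i$ have covariance $\Sigma$ with unit diagonal, and let $Z\sim N(0,\Sigma)$ be independent of $S$. For a normalized sum of bounded observations, $\tau\asymp n^{-1/2}$. We write
$$L=\log(8d/\tau),\qquad \kappa=\max\{\tau^2,\lambda_{\min}(\Sigma)\},\qquad W_t=\sqrt{1-t}\,S+\sqrt t\,Z .$$
The letter $C$ denotes absolute constants, $|\cdot|$ is the Euclidean norm, and $z_{[k]}$ is the $k$-th largest coordinate of $z$.

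**Definition 2.1 (Activation pattern).** Let $A(z)=\{j:z_j>0\}$. For $1\le k\le d$, let $A_k(z)=A(z)$ if $|A(z)|\le k$, and $A_k(z)=\bot$ otherwise. Define
$$\Delta_k=\sup_{b\in\mathbb R^d}d_{\rm TV}\big(A_k(S-b),\,A_k(Z-b)\big).$$

Since $z_{[k]}\le0$ exactly when $|A(z)|<k$,
$$\sup_{b,y}\big|\mathbb P((S-b)_{[k]}\le y)-\mathbb P((Z-b)_{[k]}\le y)\big|\le\Delta_k. \tag{1}$$
We ask how large the two sides of (1) can be.

**Contributions.**

1. **Optimal exponents.** In the worst case, both sides are $\min\{1,k\tau\}$ up to a subpolynomial factor.
2. **Near ties.** A Gaussian vector is exponentially unlikely to have many nearly maximal coordinates in independent directions.
3. **Adaptive measurements.** For any Gaussian decision tree, the third-order error is controlled by the square root of the fourth-order error. This saves a factor $\sqrt k$.

## 3 Gaussian Approximation of Activation Patterns

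All proofs are in Appendix A.

**Theorem 3.1 (Sparse patterns).** For every $1\le k\le d$ and $\gamma\in(0,1]$,
$$\Delta_k\le L^{C/\gamma}\,\kappa^{-\gamma}\,k\tau .$$
In particular, for every $\Sigma$,
$$\Delta_k\le k\tau\,L^C\exp\!\Big(C\sqrt{\log(1/\tau)\log L}\Big).$$

**Theorem 3.2 (Full patterns).** For every $\Sigma$, we have $\Delta_d\le CL^6d\tau$.

**Proposition 3.3 (Lower bound).** For even $n$ and $d\ge2k$, there are i.i.d. summands with $\tau=n^{-1/2}$ for which the left side of (1) is at least $1-e^{-k/\sqrt{2n}}$.

**Remark 3.4.** Suppose $\tau\asymp n^{-1/2}$ and $\log d=n^{o(1)}$. Then Gaussian approximation holds for $k\le n^{1/2-\epsilon}$, for any fixed $\epsilon>0$, and can fail at $k\asymp\sqrt n$. For example, this covers the $k$-th best test error among $d$ fixed classifiers whose risks are bounded away from $0$ and $1$, however correlated their mistakes are.

**Remark 3.5.** Let $w_1,\dots,w_d\in\mathbb R^n$ be unit vectors with $\|w_j\|_\infty\le\tau$. Let $f(x)\in[0,1]$ be any function of the bits $\mathbf 1\{\langle w_j,x\rangle>b_j\}$, such as a threshold network of any depth. Applying Theorem 3.2 to $X_i=x_i(w_{1i},\dots,w_{di})$ gives
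$$\big|\mathbb E_{x\sim\{\pm1\}^n}f(x)-\mathbb E_{x\sim N(0,I)}f(x)\big|\le CL^6d\tau .$$
The example in Proposition 3.3 has this form, so $d\tau$ is optimal.

## 4 Geometry of Near Ties

We first bound the mass near a threshold. The following is a version of Nazarov's (2003) inequality for bounded summands.

**Lemma 4.1 (Mass near a threshold).** For $t\in[0,1]$, nonempty $G\subseteq[d]$, $b\in\mathbb R^d$ and $w>0$,
$$\mathbb P\Big(\big|\max_{j\in G}(W_{t,j}-b_j)\big|\le w\Big)\le CL^2(w+\tau).$$

Counting nearly maximal coordinates is not useful, because coordinates may be duplicated. We count independent directions instead. Call a sequence of vectors *$\delta$-independent* if each has distance at least $\delta$ from the span of its predecessors.

**Theorem 4.2 (Near ties of high order).** There is an absolute $c_0\in(0,1)$ with the following property. Let $g$ be a standard Gaussian vector, and let $v_j=\mu_j+\langle a_j,g\rangle$ with $|a_j|\le1$, for at most $d$ indices $j$. Let $M\ge\max\{2,\log(2d)\}$ be an integer and let $\delta\in(0,1]$. With probability at least $1-42\cdot2^{-M}$, the set
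$$\big\{a_j:\ v_j\ge\max_iv_i-c_0\delta^2M^{-7}\big\}$$
contains no $\delta$-independent sequence of length $2M$.

Consequently, once most of a Gaussian vector has been revealed, its maximum can be found by reading few entries.

**Proposition 4.3 (Finding the maximum).** For each integer $Q\ge1$ there is $1\le B\le L^{CQ}\kappa^{-1/Q}$ with the following property. Let $\Gamma$ be a covariance matrix of dimension at most $d$ with $\lambda:=\lambda_{\min}(\Gamma)\ge\kappa\max_j\Gamma_{jj}>0$. Fix $\mu$, and let $U,U'$ be independent $N(0,\Gamma)$ vectors.

There is a deterministic algorithm that is given $\Gamma$ and $\mu+U$, and adaptively reads at most $B$ entries of
$$Y=\mu+U+B^{-1}U'+x .$$
With probability at least $1-e^{-30L}$ over $(U,U')$, it reads every maximal entry, simultaneously for all $\|x\|_\infty\le\sqrt\lambda/B$.

**Remark 4.4.** Proposition 4.3 plays the role of a switching lemma (Håstad, 1986). Gaussian restrictions of this kind were used for polynomials by Kane (2011) and by Kelley and Meka (2022). The proof of Theorem 4.2 combines a disjointness argument in the spirit of Nazarov's with padded partitions.

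## 5 Adaptive Gaussian Measurements

**Definition 5.1 (Gaussian decision tree).** A tree reads $\xi_s=\langle e_s,g\rangle$ for $s=1,2,\dots$, where $g\sim N(0,I_N)$. Each unit vector $e_s$ is determined by the earlier answers and is orthogonal to the earlier queries. The tree stops adaptively and outputs $F(g)\in[-1,1]$, a function of its answers. Put
$$\psi(u)=\mathbb E F(g+u),\qquad H(u)=\sum_s\langle e_s,u\rangle^2 .$$
The quadratic form $H$ is random, since it depends on the path.

**Theorem 5.2 (Third and fourth derivatives).**

(a) If $\nu$ is a finite measure of bounded support with $\int uu^\top d\nu\preceq\theta I$, then
$$\Big|\int D^3\psi(0)[u,u,u]\,d\nu\Big|\le C\sqrt\theta\;\mathbb E\Big(\int H(u)^2d\nu\Big)^{1/2}.$$

(b) If $H(y)\le\alpha\le1$ on every path, then
$$|D^4\psi(y)[u_1,\dots,u_4]|\le C\sum_{a=1}^4\Big(\mathbb EH(u_a)^2+e^{-1/(8\alpha)}|u_a|^4\Big).$$

**Remark 5.3.** Suppose $\theta=1$, the tree makes $r$ queries, and $H\le\alpha$ on the support of $\nu$. Taking absolute values inside the integral gives $r\sqrt\alpha$, while (a) gives $\sqrt{r\alpha}$. Martingales have been used to obtain related cancellations in the Fourier coefficients of decision trees (Girish et al., 2021).

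## 6 Smoothing by Multiscale Measurement

We smooth the pattern by observing maxima of groups of coordinates with noise. A group is observed more accurately only while its maximum appears close to zero.

Fix nonempty groups $G_1,\dots,G_K\subseteq[d]$. Take $B$ from Proposition 4.3, or $B=1$ if all groups are singletons. Set
$$J=\lceil\log_2(1/\tau)\rceil,\qquad\sigma_\ell=2^{-\ell},\qquad\Lambda=3\sqrt L,\qquad \chi_0=(30B^2L)^{-1}.$$
On input $z$, for $q\in[K]$ and $0\le\ell\le J$, *block* $(q,\ell)$ consists of
$$Y_{q,\ell,j}=z_j+\sigma_\ell\eta_{q,\ell,j},\qquad j\in G_q,$$
where the $\eta$'s are independent standard normals.

**Procedure.** Start with $R_0=[K]$. At level $\ell$, compute the maximum of block $(q,\ell)$ for each $q\in R_\ell$.

- If it exceeds $\Lambda\sigma_\ell$, group $q$ reports the smallest maximizing index and retires.
- If it is below $-\Lambda\sigma_\ell$, the group retires without a report.
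- Otherwise $q$ enters $R_{\ell+1}$.

Level $\ell$ costs $\tau|R_\ell|/\sigma_\ell$. The procedure aborts before any level that would bring the total cost above $\chi_0$. Its outcome is either "abort" or the set of reported indices. Since $\sigma_J\le\tau$, every group retires in a run that does not abort.

**Proposition 6.1 (Invariance of the outcome).** Suppose $KB\tau\le1$, and fix $b$. On each input $W_t-b$, the procedure aborts with probability at most $CL^5B^2K\tau$. Its outcomes on $S-b$ and $Z-b$ are within total variation distance $CL^6B^4K\tau$.

Singleton groups now give Theorem 3.2, and $O(kL)$ random groups give Theorem 3.1.

## 7 Conclusion

We have determined the exponents of $k$ and $n$ in Gaussian approximation of the $k$-th largest coordinate and of $k$-sparse activation patterns. One limitation is the subpolynomial factor for singular covariance when $k\ll d$. It comes entirely from Proposition 4.3, and for the maximum itself the known rectangle bounds are sharper. We also do not treat unbounded summands, or the law of the top-$k$ index set, whose threshold depends on the data.

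## References

- Bartal (1996). Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*.
- Calinescu, Karloff, Rabani (2001). Approximation algorithms for the 0-extension problem. *SODA*.
- Chernozhukov, Chetverikov, Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*
- Chernozhukov, Chetverikov, Kato, Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.*
- Chernozhukov, Chetverikov, Kato, Koike (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
- Ding et al. (2025). Gaussian multiplier bootstrap procedure for the $k$th largest coordinate of high-dimensional statistics. Preprint.
- Gao, Zhang (2026). Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221.
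- Girish, Tal, Wu (2021). Fourier growth of parity decision trees. *CCC*.
- Gopalan, O'Donnell, Wu, Zuckerman (2010). Fooling functions of halfspaces under product distributions. *CCC*.
- Harsha, Klivans, Meka (2012). An invariance principle for polytopes. *J. ACM*.
- Håstad (1986). Almost optimal lower bounds for small depth circuits. *STOC*.
- Kane (2011). A small PRG for polynomial threshold functions of Gaussians. *FOCS*.
- Kelley, Meka (2022). Random restrictions and PRGs for PTFs in Gaussian space. *CCC*.
- Kozbur (2021). Dimension-free anticoncentration bounds for Gaussian order statistics with discussion of applications to multiple testing. Preprint.
- Lenglart (1977). Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B*.
- Lopes, Masini (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
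- Nazarov (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*.
- Zhai (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*.

## A Appendix

Throughout, $X_i'$ and $X_i''$ are fresh independent copies of $X_i$. Bernstein's inequality and the Gaussian tail bound give $\mathbb E\|S\|_\infty+\mathbb E\|Z\|_\infty\le CL$.

### A.1 Proof of Lemma 4.1

By conditioning on the term of $W_t$ with smaller variance and rescaling, it suffices to treat $S$ and $Z$. Let
$$m(z)=\tau\log\sum_{j\in G}e^{(z_j-b_j)/\tau},\qquad\Phi(z)=\tau\log\big(1+e^{m(z)/\tau}\big).$$
Let $\pi_0$ and $(\pi_j)_{j\in G}$ be the probabilities proportional to $1$ and $e^{(z_j-b_j)/\tau}$. With the convention $x_0=0$,
$$D^2\Phi(z)[x,x]=\frac1{2\tau}\sum_{j,j'\in G\cup\{0\}}\pi_j\pi_{j'}(x_j-x_{j'})^2\ge\frac{\pi_0}\tau\sum_{j\in G}\pi_jx_j^2 .$$
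A shift of sup norm at most $2\tau$ changes each weight by a factor of at most $e^4$. Also $\|\nabla\Phi\|_1\le1$. Hence
$$CL\ge\mathbb E\langle S,\nabla\Phi(S)\rangle=\sum_i\int_0^1\mathbb ED^2\Phi(S-X_i+\omega X_i')[X_i',X_i']\,d\omega\ge\frac{e^{-8}}\tau\,\mathbb E[\pi_0(1-\pi_0)],$$
with $\pi_0$ evaluated at $S$. For $Z$, Gaussian integration by parts gives the same conclusion.

When $|m|\le\tau$, the product $\pi_0(1-\pi_0)$ is bounded below by an absolute constant. Since $b$ is arbitrary, $m$ lies in any given interval of length $2\tau$ with probability at most $CL\tau$. Finally, $0\le m(z)-\max_{j\in G}(z_j-b_j)\le\tau L$. Covering $[-w,w+\tau L]$ by such intervals proves the claim. ∎

### A.2 Proof of Theorem 4.2

We use the padded partition theorem (Bartal, 1996; Calinescu et al., 2001). For every $\delta>0$, a pseudometric space with $D$ points has a random partition into parts of diameter at most $\delta/2$ with the following property. For each point, with probability at least $1/2$, its closed ball of radius $c_1\delta/\log(2D)$ lies in its own part. Here $c_1\in(0,1)$ is absolute.

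Take $c_0=c_1^2/3$ and $\zeta=c_0\delta^2M^{-7}$.

**Step 1 (passing to tuples).** For an $M$-tuple $\mathbf j$ of indices, put $a_{\mathbf j}=\sum_sa_{j_s}$ and $v_{\mathbf j}=\sum_sv_{j_s}$. Partition the tuples as above, independently of $g$, using the distance $|a_{\mathbf j}-a_{\mathbf j'}|$. Keep a tuple if its ball of radius $\rho=c_1\delta/M^2$ lies in its part. Since $\log(2d^M)\le M^2$, each tuple is kept with probability at least $1/2$. Kept tuples in different parts are more than $\rho$ apart.

Let $\Omega=\{\max_j|\langle a_j,g\rangle|\le2M\}$, so that $\mathbb P(\Omega^c)\le2de^{-2M^2}\le2^{-M}$. Fix the partition. For a kept tuple $\mathbf j$, let $E_{\mathbf j}$ be the set of $g\in\Omega$ such that:

- $\mathbf j$ is the lexicographically first maximizer of $v$ among the kept tuples of its part;
- $v_{\mathbf j}\ge M\max_iv_i-M\zeta$.

**Step 2 (disjoint translates).** We claim that the sets $E_{\mathbf j}+M^{-2}a_{\mathbf j}$ are disjoint. Suppose $g+M^{-2}a_{\mathbf j}=g'+M^{-2}a_{\mathbf j'}$ with $g\in E_{\mathbf j}$ and $g'\in E_{\mathbf j'}$. Then
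$$[v_{\mathbf j}(g)-v_{\mathbf j'}(g)]+[v_{\mathbf j'}(g')-v_{\mathbf j}(g')]=-M^{-2}|a_{\mathbf j}-a_{\mathbf j'}|^2 .$$
If the tuples share a part, the left side is nonnegative. Then $g=g'$, and hence $\mathbf j=\mathbf j'$. If they lie in different parts, the left side is at least $-2M\zeta>-M^{-2}\rho^2$, a contradiction.

On $\Omega$, translation by $M^{-2}a_{\mathbf j}$ multiplies the Gaussian density by at least $e^{-3}$. Therefore $\sum_{\mathbf j}\mathbb P(E_{\mathbf j})\le e^3$.

**Step 3 (counting).** Suppose $g\in\Omega$ and the forbidden sequence exists. Choosing one index from each of its $M$ consecutive pairs gives $2^M$ tuples, each with value at least $M\max_iv_i-M\zeta$. In the difference of two of their vectors, the last sequence element that occurs has coefficient $\pm1$. The tuples are thus at least $\delta$ apart and lie in different parts.

Each of these tuples that is kept forces one event $E_{\mathbf j}$ in its part. On average over the partition, at least $2^{M-1}$ such events occur. So the failure probability is at most $(2e^3+1)2^{-M}\le42\cdot2^{-M}$. ∎

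### A.3 Proof of Proposition 4.3

Rescale so that $\max_j\Gamma_{jj}=1$. Write $U_j=\langle a_j,g\rangle$ and $U_j'=\langle a_j,g'\rangle$ with independent standard Gaussians $g,g'$, and put $Y^0=Y-x$. Set
$$R=\lceil50L\rceil,\quad n_r=(2R+1)^r-1,\quad M_r=R(n_r+1),$$
$$\delta=(\kappa/2)^{1/(2Q)},\qquad B=12(2R+1)^{8Q}/(c_0\delta^2).$$
Then $n_{r+1}=n_r+2M_r$ and $n_Q\le B\le L^{CQ}\kappa^{-1/Q}$.

**Step 1 (prediction).** Suppose the entries in $I$ have been read. For $j\notin I$, let $a_j^I=a_j-\sum_{i\in I}\beta_ia_i$ be the component of $a_j$ orthogonal to $\{a_i:i\in I\}$. Then
$$|a_j^I|^2\ge\lambda(1+|\beta|^2). \tag{2}$$
The algorithm can compute
$$\hat Y_j=(\mu+U)_j+\sum_{i\in I}\beta_i\big(Y_i-(\mu+U)_i\big).$$
Its error is $Y_j-\hat Y_j=B^{-1}\langle a_j^I,g'\rangle+x_j-\sum_i\beta_ix_i$. By (2) and Cauchy–Schwarz,
$$|Y_j-\hat Y_j|\le B^{-1}\big(|\langle a_j^I,g'\rangle|+\sqrt{|I|+1}\,|a_j^I|\big),\qquad|Y_j-Y_j^0|\le B^{-1}|a_j^I|. \tag{3}$$

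**Step 2 (the algorithm).** Define $\mathcal C(I,r)=\{j\notin I:|a_j^I|\le\delta^r\}$ and $\epsilon_r=3M_r\delta^r/B$. Start with $I=\emptyset$.

In round $r=0,\dots,Q-1$, let $T$ consist of the indices in $\mathcal C(I,r)$ whose prediction is within $2\epsilon_r$ of the largest prediction in that set. While some unread $j\in T$ has $|a_j^I|>\delta^{r+1}$, read it and add it to $I$. Allow at most $2M_r$ additions. Thus $|I|\le n_r$ at the start of round $r$.

**Step 3 (a good event).** We require the following for every $r<Q$ and every set $I$ with $|I|\le n_r$:

1. $|\langle a_j^I,g'\rangle|\le M_r|a_j^I|$ for all $j\notin I$.
2. Among the indices of $\mathcal C(I,r)$ where $Y^0$ is within $4\epsilon_r$ of its maximum on that set, the vectors $a_j^I/\delta^r$ contain no $\delta$-independent sequence of length $2M_r$.

Neither condition involves $x$. For fixed $(I,r)$, the first fails with probability at most $2^{-M_r}$. For the second, condition on $g'$ and on the projection of $g$ onto the span of $\{a_i:i\in I\}$. Theorem 4.2 applies to $Y^0/\delta^r$, because $12M_r/B\le c_0\delta^2M_r^{-7}$. The total failure probability is therefore at most
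$$\sum_r43\,e^{Ln_r}2^{-R(n_r+1)}\le e^{-30L}.$$

**Step 4 (correctness).** On the good event, we show that every unread maximizer of $Y$ lies in $\mathcal C(I,r)$ at the start of round $r$. This is clear for $r=0$.

By (3), both $Y$ and $Y^0$ are within $\epsilon_r$ of $\hat Y$ on $\mathcal C(I,r)$. So $T$ contains every unread maximizer, and $T$ is contained in the set described in condition 2. The indices added in the round give a $\delta$-independent sequence. Hence the loop ends before its limit, and all unread members of $T$ lie in the new set $\mathcal C(I,r+1)$.

Finally, $\delta^Q<\sqrt\lambda$, so $\mathcal C(I,Q)$ is empty by (2). ∎

### A.4 Proof of Theorem 5.2

Set $e_s=0$ after the tree stops. For fixed $u$, put
$$v_s=\langle e_s,u\rangle,\qquad m_s=\sum_{i\le s}v_i\xi_i,\qquad H_s=\sum_{i\le s}v_i^2,$$
and omit the subscript for terminal values. On input $g+u$, the conditional law of $\xi_s$ given the earlier answers is $N(v_s,1)$. Therefore
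$$\psi(u)=\mathbb E\big[Fe^{m-H/2}\big]. \tag{4}$$

Expanding the martingale $e^{am_s-a^2H_s/2}$ in powers of $a$ shows that
$$p_s=m_s^2-H_s,\qquad m_s^3-3m_sH_s,\qquad m_s^4-6m_s^2H_s+3H_s^2$$
are martingales. The last gives $\mathbb Em^4\le6\mathbb E[m^2H]$. By Cauchy–Schwarz,
$$\mathbb Em^4\le36\,\mathbb EH^2,\qquad\mathbb Ep^2=\mathbb E\sum_s(4m_{s-1}^2v_s^2+2v_s^4)\le37\,\mathbb EH^2. \tag{5}$$

**Step 1 (second moment).** Let $T=\int(m^3-3mH)\,d\nu$. By (4), the left side of (a) is at most $\mathbb E|T|$. The $s$-th martingale increment of $T$ is
$$3A_s\xi_s+3A_s'(\xi_s^2-1)+A_s''(\xi_s^3-3\xi_s),$$
where
$$A_s=\int p_{s-1}v_s\,d\nu,\qquad A_s'=\int m_{s-1}v_s^2\,d\nu,\qquad A_s''=\int v_s^3\,d\nu .$$
Thus $\mathbb ET^2=\mathbb E\sum_s(9A_s^2+18A_s'^2+6A_s''^2)$.

Put $V=\int\mathbb Ep^2d\nu$. Since $\int v_s^2d\nu\le\theta$, Cauchy–Schwarz and (5) bound the contribution of $A'$ and $A''$ by $\frac92\theta V$.

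For $A_s$, consider the vector martingale $w_s=\int p_s(u)\,u\,d\nu$, for which $A_s=\langle e_s,w_{s-1}\rangle$. Let $\Pi_s$ be the projection onto the orthogonal complement of $e_1,\dots,e_s$. It is determined before $\xi_s$ is read, so
$$\mathbb E|\Pi_sw_s|^2\le\mathbb E|\Pi_{s-1}w_{s-1}|^2-\mathbb EA_s^2+\mathbb E|w_s-w_{s-1}|^2 .$$
The hypothesis on $\nu$ implies $|\int f(u)u\,d\nu|^2\le\theta\int f^2d\nu$ for every $f$. Summing over $s$ and using $w_0=0$ gives $\mathbb E\sum_sA_s^2\le\theta V$. Writing $\mathcal H=\int H^2d\nu$, we conclude that
$$\mathbb ET^2\le C\theta\,\mathbb E\mathcal H. \tag{6}$$

**Step 2 (first moment).** We use the stopping argument of Lenglart (1977). The process $\int H_s^2d\nu$ is predictable and nondecreasing. Stop the tree just before this process exceeds $a^2$, and apply (6) to the stopped tree. This gives
$$\mathbb P(|T|>a\sqrt\theta)\le\mathbb P(\mathcal H>a^2)+Ca^{-2}\,\mathbb E\min\{\mathcal H,a^2\}.$$
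Integration over $a>0$ proves (a).

**Step 3 (fourth derivatives).** Write $\mathbb E_y$ for expectation on input $g+y$. Formulas (4) and (5) hold at this base point, with $m$ replaced by the sum $m^y$ formed from the centered answers $\xi_s-\langle e_s,y\rangle$. Four differentiations and the AM–GM inequality give
$$|D^4\psi(y)[u_1,\dots,u_4]|\le C\sum_a\mathbb E_y\big[m^y(u_a)^4+H(u_a)^2\big]\le C\sum_a\mathbb E_yH(u_a)^2 .$$

The likelihood ratio of the path is $\exp(m^y(y)+H(y)/2)$. It can exceed $e$ only if $m^y(y)>1/2$. By the exponential martingale inequality, this has $\mathbb P_y$-probability at most $e^{-1/(8\alpha)}$. Since $H(u)\le|u|^2$,
$$\mathbb E_yH(u)^2\le e\,\mathbb EH(u)^2+e^{-1/(8\alpha)}|u|^4 .$$
This proves (b). ∎

### A.5 Proof of Proposition 6.1

**Step 1 (expected cost).** Let $\chi^*$ be the cost of all levels $0,\dots,J$ when the abort rule is ignored. Condition on the noise and apply Lemma 4.1 at level $\ell-1$. On input $W_t-b$, this gives $\mathbb E|R_\ell|\le CL^2\Lambda K\sigma_\ell$. Hence
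$$\mathbb E\chi^*\le CL^4K\tau. \tag{7}$$
An abort requires $\chi^*>\chi_0$, so Markov's inequality proves the first claim.

**Step 2 (interpolation).** Stack the blocks as $Y=Pz+\Xi\in\mathbb R^N$. Here $P$ copies coordinates, and $\Xi$ is the noise, with diagonal covariance $\Gamma_0$. The hypothesis $KB\tau\le1$ gives $N\le e^{2L}$ and $2B\le e^L$. Also $\sigma_J^{-1}\le e^L$.

Let $F(Y)\in[-1,1]$ be any function of the outcome. Define
$$h(z)=\mathbb EF(Pz+\Xi),\qquad\varphi(t)=\mathbb Eh(W_t-b).$$
We must bound $|\varphi(1)-\varphi(0)|$. The function $h$ has bounded derivatives of all orders and is $e^{2L}$-Lipschitz in the sup norm. So for $t_0=e^{-6L}$,
$$|\varphi(t_0)-\varphi(0)|\le CL\tau. \tag{8}$$

Fix $t\in[t_0,1)$. Put $s=\sqrt{1-t}$, $W=W_t-b$ and $W^i=W-sX_i$. As in the usual Slepian–Stein interpolation (Chernozhukov et al., 2013), Gaussian integration by parts and centering give
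$$2\varphi'(t)=\sum_i\mathbb E\Big[D^2h(W^i+sX_i'')[X_i',X_i']-\int_0^1D^2h(W^i+\omega sX_i')[X_i',X_i']\,d\omega\Big].$$
Expand both terms at $W^i$. The second-order terms cancel, and the third-order term involving $X_i''$ has mean zero. In the remaining third-order term, move the base point to $W^i+sX_i''$, which has the law of $W$. We obtain
$$\varphi'(t)=-\frac s4\sum_i\mathbb ED^3h(W)[X_i',X_i',X_i']+\sum_i\mathcal R_i. \tag{9}$$
Each $\mathcal R_i$ is a sum of three integrals over $\omega\in[0,1]$, with bounded weights, of terms
$$\mathbb ED^4h(W+y)[x_1,\dots,x_4],\qquad y=s(\omega x_0-X_i),\qquad x_0,\dots,x_4\in\{X_i',X_i''\}.$$
In particular $\|y\|_\infty\le2\tau$, and all directions of differentiation are independent of $W$.

**Step 3 (replacement by a tree).** Given the summands, the observations on input $W$ have mean $\mu=P(sS-b)$ and covariance $\Gamma=tP\Sigma P^\top+\Gamma_0$. Represent them as $\mu+U+B^{-1}U'$, where $U,U'$ are independent with covariance $\Gamma/(1+B^{-2})$. Put
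$$\varepsilon=(B^2+1)^{-1},\qquad B^{-1}U'=(\varepsilon\Gamma)^{1/2}g,\qquad\Psi=(\varepsilon\Gamma)^{-1/2}P .$$
Given $\mu+U$, define $F_0(g)=F(\mu+U+(\varepsilon\Gamma)^{1/2}g)$ and $\psi_0(u)=\mathbb E_gF_0(g+u)$. Then
$$\mathbb E_Zh(W+x)=\mathbb E_U\psi_0(\Psi x).$$

Simulate the procedure, including its abort rule, by running Proposition 4.3 on each block that is needed. Treat the largest entry read as the block maximum. In the singleton case, simply read the entry. Each reading is a linear query of $g$, so Gram–Schmidt turns the simulation into a Gaussian decision tree. Call its output $F_1$, and let $\psi$ and $H$ be as in Definition 5.1.

Any level at which a block is read has $\sigma_\ell\ge\tau/\chi_0\ge30B\tau$. On such a block, the covariance of $U$ has smallest eigenvalue at least $\sigma_\ell^2/2$. The ratio of this eigenvalue to the diagonal entries is at least
$$\frac{t\lambda_{\min}(\Sigma)+\sigma_\ell^2}{t+\sigma_\ell^2}\ge\kappa .$$
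So Proposition 4.3 applies. There is an event $\mathcal G$ of probability at least $1-e^{-28L}$ on which the simulation and the procedure agree at $g+\Psi x$, for every $\|x\|_\infty\le2\tau$.

For these $x$ and $r\le4$, differentiating the Gaussian density and applying Cauchy–Schwarz gives
$$|D^r(\psi_0-\psi)(\Psi x)[u_1,\dots,u_r]|\le C\,\mathbb P_g(\mathcal G^c)^{1/2}\prod_a|u_a| .$$
Moreover $|\Psi x|\le e^{3L}\|x\|_\infty$ and $\sum_i\mathbb E\|X_i\|_\infty^2\le d$, so
$$\sum_i\mathbb E|\Psi X_i|^r\le e^{13L}\qquad(r=3,4). \tag{10}$$
Replacing $\psi_0$ by $\psi$ in (9) therefore costs at most $C\tau$.

**Step 4 (information read by the tree).** Let $\nu$ be the sum of the laws of $\Psi X_i'$. Since $tP\Sigma P^\top\preceq\Gamma$,
$$\int uu^\top d\nu\preceq\theta I,\qquad\theta=2B^2/t .$$

Fix a path. Let $r_\ell$ be the number of groups processed at level $\ell$, and let $\chi=\tau\sum_\ell r_\ell/\sigma_\ell\le\chi_0$ be the cost. The integers $r_\ell$ are nonincreasing. Write $H=\sum_\ell H^{(\ell)}$ according to the level of each query. There are at most $Br_\ell$ queries at level $\ell$, so
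$$\int H^{(\ell)}d\nu\le\theta Br_\ell. \tag{11}$$

Let $I$ be the set of entries read through level $\ell$. Since $\Gamma_{II}\succeq(\Gamma_0)_{II}$,
$$\sum_{j\le\ell}H^{(j)}(\Psi x)=(Px)_I^\top(\varepsilon\Gamma_{II})^{-1}(Px)_I\le2B^3\|x\|_\infty^2\sum_{j\le\ell}\frac{r_j}{\sigma_j^2}. \tag{12}$$
Combining (11), (12) and $r_\ell\le r_j$ for $j\le\ell$ yields
$$\int H^2d\nu\le(J+1)\sum_\ell2\theta B^4\sum_{j\le\ell}\frac{\tau^2r_j^2}{\sigma_j^2}\le\frac{CL^2B^6\chi^2}t. \tag{13}$$
For $\|y\|_\infty\le2\tau$, inequality (12) also gives $H(\Psi y)\le\alpha:=8B^3\chi_0^2$. This value satisfies $\alpha\le1$ and $e^{-1/(8\alpha)}\le e^{-14L}$.

**Step 5 (integration).** The tree does not depend on the copies $X_i',X_i''$. Apply Theorem 5.2(a) to the first sum in (9), and Theorem 5.2(b) to the remainders. By (10), (13) and $\chi\le\chi_0$,
$$|\varphi'(t)|\le\frac Ct\,\mathbb E\big[LB^4\chi+L^2B^6\chi^2\big]+C\tau\le\frac{CLB^4}t\,\mathbb E\chi+C\tau .$$
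On $\mathcal G$ we have $\chi\le\chi^*$, and $\chi\le1$ always. So (7) gives $|\varphi'(t)|\le CL^5B^4K\tau/t$. Integrating over $[t_0,1]$ and adding (8) proves the second claim. ∎

### A.6 Proofs of Theorems 3.1 and 3.2

We may assume $KB\tau\le1$, since otherwise the bounds below are trivial. With probability at least $1-2Ne^{-\Lambda^2/2}\ge1-\tau$, all noise variables have absolute value at most $\Lambda$. Suppose this happens and the procedure does not abort. Then every group that meets $A(z)$ reports an element of $A(z)$, and no other group reports.

**Full patterns.** For the $d$ singleton groups, the outcome is then exactly $A(z)$. Proposition 6.1 with $B=1$ proves Theorem 3.2.

**Sparse patterns.** Let $p=1/(8k)$ and $K=\lceil CL/p\rceil$. Put each index in each group independently with probability $p$, and discard empty groups. Fix $A=A(z)$. For a large enough constant $C$, the following holds with probability at least $1-\tau$ over the groups.

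- Suppose $|A|\le8k$. For each $j\in A$, a given group satisfies $G_q\cap A=\{j\}$ with probability at least $p/e$. Thus every $j\in A$ is isolated by some group, and the reported set is $A$.
- Suppose $|A|>8k$. Each group meets $A$ with probability at least $1-1/e$. By Chernoff's bound, at least $K/2$ groups meet $A$, and no index lies in more than $2pK$ groups. At least $1/(4p)=2k$ distinct indices are reported.

In both cases, truncating the outcome at size $k$ gives $A_k(z)$. Apply Proposition 6.1 for fixed groups and then average over the groups. This gives
$$\Delta_k\le CL^7B^4k\tau\le L^{CQ}\kappa^{-4/Q}k\tau .$$
Taking $Q=\lceil4/\gamma\rceil$ proves the first bound of Theorem 3.1. The second follows from $\kappa\ge\tau^2$ with $\gamma=\min\{1,\sqrt{\log L/\log(1/\tau)}\}$. ∎

### A.7 Proof of Proposition 3.3

First take $d=2k$. Let $X_i=n^{-1/2}(\epsilon_i,-\epsilon_i)$, with $\epsilon_i$ uniform on $\{\pm1\}^k$. Then $S=(T,-T)$, where $T$ has independent coordinates, and $S_{[k]}=\min_j|T_j|$. Since
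$$\mathbb P(T_j=0)=2^{-n}\binom n{n/2}\ge(2n)^{-1/2},$$
we have $\mathbb P(S_{[k]}\le0)\ge1-e^{-k/\sqrt{2n}}$. For the Gaussian vector, $\mathbb P(Z_{[k]}\le0)=0$.

For $d>2k$, append independent normalized Rademacher sums and let their thresholds $b_j$ tend to $+\infty$. ∎
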